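\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\QM}{Q_{\mathrm{MQ}}}

\title{Active Learning of General Halfspaces:\\ Tight Bounds for Label Queries and Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many labels are needed to learn a general halfspace to error $O(\opt)+\eps$ under the Gaussian distribution on $\R^d$. Let $p$ be the probability of the rarer label and let $L=\log(1/p)$. Suppose that $d\ge L^2$ and that $\eps/p$ is below a small constant. With membership queries, the answer is $\Theta(1/p+d\log(pL/\eps))$. With label queries to a pool of $m$ unlabeled examples, where $\poly(d/\eps)\le m\le 2^d$, the answer is
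\[
\Theta\Big(\frac1p+d\log\frac{pL}{\eps}+\frac{d}{pL^2\log m}+d\sqrt L\Big).
\]
Both bounds are attained by proper, polynomial-time learners that know neither $p$ nor $\opt$. This strengthens both main theorems of Diakonikolas, Kane, and Ma. It removes the polylogarithmic overhead from their membership-query learner, sharpens their lower bound for pools, and supplies a pool-based algorithm that matches the sharpened bound.
\end{abstract}

\section{Introduction}

A learner that chooses which points to label may need far fewer labels than one that receives random labeled examples. In pool-based active learning, it makes \emph{label queries} to a pool of $m$ random unlabeled points. With \emph{membership queries} (MQs), it may ask about any point. For homogeneous halfspaces under the Gaussian distribution the two models are about equally powerful: a polynomial pool and $\tilde O(d\,\mathrm{polylog}(1/\eps))$ labels suffice to reach error $O(\opt)+\eps$ efficiently \cite{YZ17,Shen21}.

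For general halfspaces, one label may have a small probability $p$, and examples with that label are hard to find \cite{Das05,HKL20}. Diakonikolas, Kane, and Ma \cite{DKM24} showed that this separates the two models. They proved that a pool-based learner needs $\tilde\Omega(d/(p\log m))$ labels. They also gave an efficient MQ learner that reaches error $O(\opt)+\eps$ with $\tilde O(\min\{1/p,1/\eps\}+d\,\mathrm{polylog}(1/\eps))$ queries, and they later obtained analogous results for ReLUs \cite{DKM26}. Without noise, Sharma \cite{Sha26} showed that $O(d\log^3d\,\log(d/\eps))$ labels suffice if the pool is unlimited; his simulation of MQs inspects exponentially many points.

These results leave polylogarithmic gaps for MQs and a much larger gap for pools. To our knowledge, no algorithm was known to achieve the $1/\log m$ saving that the lower bound permits, even without noise. We close both gaps. For $0<\eps\le p\le1/2$ and $L=\log(1/p)$, define
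\[
\QM=\frac1p+d\log\frac{2pL}{\eps},
\qquad
Q_m=\QM+\frac{d}{pL^2\log m}+d\sqrt L .
\]
The \emph{bias} of a labeling is the probability of its rarer label. We assume $d\ge2$ throughout.

\begin{theorem}[Main Lower Bound]\label{th:low}
For every $C_0\ge1$ there is $c>0$ such that the following holds whenever $d\ge L^2$ and $\eps\le cp$. Suppose that, for every labeling with bias in $[p/2,p]$, a possibly improper learner has probability at least $2/3$ of reaching error $C_0\opt+\eps$ within $r$ queries.
\begin{enumerate}
\item If it uses membership queries, then $r\ge c\,\QM$.
\item If it uses label queries to a pool of size $m\in[d/\eps,2^d]$, then $r\ge c\,Q_m$.
\end{enumerate}
\end{theorem}

The proof in \cite{DKM24} gives $\Omega(d/(pL^3\log m))$. Theorem~\ref{th:low} gains a factor of $L$ and identifies a second obstruction, $d\sqrt L$, that survives even for exponentially large pools. Our main result is that there are no further obstructions.

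\begin{theorem}[Main Algorithmic Result]\label{th:main}
There is an absolute constant $C$ such that the following holds. Let $\eps\in(0,1/2]$, let the labeling be arbitrary, and let $p$ be the larger of $\eps$ and its bias. With probability at least $0.9$, and without knowing $p$ or $\opt$, one can find a halfspace with error at most $C\opt+\eps$ using either
\begin{enumerate}
\item $O(\QM)$ membership queries and $\poly(\QM)$ time, or
\item $O(Q_m)$ label queries and $\poly(m)$ time, given a pool of any size $m\ge(d/\eps)^C$.
\end{enumerate}
\end{theorem}

For example, take $p=1/d$ and $\eps=cp$. The label complexity is $\Theta(d^2/\log^3d)$ for a large polynomial pool, $\Theta(d^{3/2}/\log^2d)$ for a pool of size $2^{\sqrt d}$, and $\Theta(d\sqrt{\log d})$ for a pool of size $2^d$. The MQ complexity is $\Theta(d\log\log d)$.

\paragraph{Comparison and Scope}
The MQ bound of \cite{DKM24} is stated in terms of the bias $p^*$ of an optimal halfspace. Since $\opt$ is at most the bias of the labeling, $p^*\le2p$. Also $2pL\le1$, so
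\[
\QM\le2\min\{1/p^*,1/\eps\}+d\log(1/\eps).
\]
Confidence $1-\delta$ costs a factor of $O(\log(1/\delta))$ in queries and pool size (Appendix~\ref{app:main}). The upper bounds hold in every dimension. We do not claim that they are tight for $d<L^2$ or $m>2^d$, and we have not optimized any constant.

\paragraph{Techniques and Their Origins}
The lower bounds for pools use the reduction and decision-tree count of \cite{DKM24}, with sharper probability estimates and a new hard instance.

The main new ingredient of the algorithm is its initialization from a pool. Each time it sees the rare label, it moves its Gaussian query distribution slightly toward that example and shrinks the variance to compensate. This resembles mean shift \cite{FH75} and stochastic localization \cite{Eld13}. A single average of the rare class is analyzed for passive learning in \cite{MMV26}. We prove that the iteration makes rare labels cheaper and also corrects the displacement that adversarial noise causes in their mean.

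The other stages adapt known ideas. The MQ initialization is the label smoothing of \cite{DKM24}. Localizing at a random threshold comes from \cite{DKS18}; we read the threshold off a rare example. The refinement uses adaptive thresholds \cite{BFNPW17} and uniform dithering \cite{DM21} from one-bit compressed sensing.

\subsection{Preliminaries}

\paragraph{Basic Notation}
Let $\gamma=N(0,I_d)$. For a function $f\ge0$, write $\gamma(f)=\E_{x\sim\gamma}f(x)$, let $\gamma_f$ be the distribution with density $f/\gamma(f)$ with respect to $\gamma$, and let $\mu(f)$ be its mean. The total variation distance between $\gamma_f$ and $\gamma_g$ is at most $\gamma(|f-g|)/\gamma(g)$. Norms $\norm f_q$ of functions are taken under $\gamma$. Let $\varphi$ be the standard normal density, $\Psi(s)=\int_s^\infty\varphi$, and $\lambda=\varphi/\Psi$. Labels lie in $\{0,1\}$, and label $1$ is called \emph{positive}. A halfspace is a function $h_{w,t}(x)=\one\{w\cdot x\ge t\}$ with $\norm w=1$, or a constant. We write $T=\max\{1,t\}$. Running times count real arithmetic operations.

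\paragraph{Problem Definitions}
A \emph{labeling} is a measurable $y:\R^d\to[0,1]$. A query at $x$ returns $1$ with probability $y(x)$, independently across points. The error of a hypothesis $h$ is $\err(h)=\gamma(|y-h|)$, and $\opt$ is the least error of a halfspace. An MQ learner may query any point. A pool-based learner sees $m$ independent points from $\gamma$ and may query only those.

\begin{definition}
A labeling $y$ is an \emph{$(\eta,t)$-instance} with direction $w$ if $\err(h_{w,t})\le\eta\Psi(t)$.
\end{definition}

We use the following standard facts; see \cite{Ver18,OD14} for the last two.

\begin{fact}[Gaussian tails]\label{f:tail}
The function $\lambda=-(\log\Psi)'$ is increasing, and $s\le\lambda(s)\le\sqrt{s^2+2}$ for $s\ge0$. Hence $\Psi(s')\le e^{-(s'^2-s^2)/2}\Psi(s)$ for $0\le s\le s'$. For $s\ge1$ and $a\geq0$, we have $\Psi(s+a/s)\le e^{-a}\Psi(s)$ and $\Psi(s\pm O(1/s))=\Theta(\Psi(s))$. Also $\mu(h_{w,s})=\lambda(s)w$. If $0\le f\le1$ and $\gamma(f)=\Psi(s)$, then $\norm{\mu(f)}\le\lambda(s)$ and $\norm{\mu(f)}^2\le2\log(1/\gamma(f))$.
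\end{fact}

\begin{fact}[Singular values]\label{f:sv}
For $k\le n$, all singular values of a standard Gaussian $k\times n$ matrix lie within $\sqrt k+a$ of $\sqrt n$, except with probability $2e^{-a^2/2}$.
\end{fact}

\begin{fact}[Hypercontractivity]\label{f:hyper}
If $f$ is a polynomial of degree $j$ and $q\ge2$, then $\norm f_q\le q^{j/2}\norm f_2$.
\end{fact}

\section{Lower Bounds on Query Complexity: Proof of Theorem~\ref{th:low}}

We prove the four terms separately. Constants in this section may depend on $C_0$. Fix $t\ge0$ with $\Psi(t)=p$, so that $T^2=\Theta(L)$, and stop the learner after $r$ queries. An MQ learner can generate its own pool, so the first two lemmas apply to both models. The first is a packing argument as in \cite{KMT93}.

\begin{lemma}\label{l:pack}
$r=\Omega(d\log(2pL/\eps))$.
\end{lemma}
\begin{proof}
The derivative of a bivariate normal distribution function with respect to the correlation is its density \cite{Pla54}. So the probability that $h_{w,t}$ and $h_{w',t}$ disagree, as a function of their angle $\phi$, has derivative $\pi^{-1}\exp(-t^2/(1+\cos\phi))$. This is positive, and it is $\Omega(Tp)$ for $\phi\le1/T$. Packing the sphere at angle $\Theta(\eps/(Tp))$ gives $M\ge(\Omega(Tp/\eps))^{d-1}$ halfspaces with pairwise disagreement above $2\eps$. Choose one uniformly as a noiseless target. Once its coins are fixed, the learner has at most $2^r$ outputs, each accurate for at most one target. Thus $2^r\ge2M/3$.
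\end{proof}

If $t$ is bounded by a constant, the other terms are $O(d)$. We therefore assume from now on that $t$, and hence $d\ge L^2$, exceeds a large constant.

Let $\eta=1/(16C_0)$. A \emph{hard family} consists of $\{0,1\}$-valued labelings $y_w\le h_{w,t}$ with $\gamma(y_w)\ge(1-\eta)p$. We draw $w$ uniformly from the sphere. A successful output $\hat h$ has error at most $p/16+\eps\le\gamma(y_w)/4$. Consequently,
\begin{equation}\label{e:precision}
\gamma(\hat h)\ge p/2,\qquad \Pr_{x\sim\gamma}[y_w(x)=1\mid\hat h(x)=1]\ge3/4 .
\end{equation}
Write $g\sim\gamma$ as $\norm g\,w$, where the two factors are independent. Since $\Pr[\norm g\ge\sqrt d]=\Omega(1)$, every matrix $A$ satisfies, with coordinatewise inequalities,
\begin{equation}\label{e:sphere}
\Pr_w[Aw\ge t\one]\le O(1)\cdot\Pr_g[Ag/\sqrt d\ge t\one].
\end{equation}

The next lemma sharpens the $p^{-1+o(1)}$ bound discussed in \cite{HKL20,DKM24}.

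\begin{lemma}\label{l:first}
$r=\Omega(1/p)$.
\end{lemma}
\begin{proof}
Let $y_w=h_{w,t}\cdot\one\{\norm x^2\le d+B\sqrt d\}$. Conditioned on $h_{w,t}(x)=1$, the quantity $(w\cdot x)^2$ has mean $1+t\lambda(t)=O(\sqrt d)$, and the rest of $\norm x^2$ is $\chi^2_{d-1}$. So this family is hard for a large constant $B$. By \eqref{e:sphere} and $t^2=O(\sqrt d)$, any fixed point is positive with probability
\[
O\big(\Psi(t-O(t/\sqrt d))\big)=O(p).
\]
Let the learner make one more query, drawn from $\gamma_{\hat h}$. By \eqref{e:precision}, it sees a positive label with probability at least $1/2$. Given its coins, its queries are fixed until the first positive label. Hence $(r+1)\cdot O(p)\ge1/2$.
\end{proof}

We now turn to pools. The following counting argument is from \cite{DKM24}.

\begin{lemma}\label{l:count}
Fix a hard family and $1\le k\le d$. Suppose that, with probability at least $0.9$ over $2m$ Gaussian points, every $k$ of them are all positive with probability at most $\beta^k$ over $w$. Then $r\ge k\,(1/(10\beta)-8)$.
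\end{lemma}
\begin{proof}
Run the learner on the first $m$ points. Then query the first $8k$ remaining points with $\hat h=1$. If the learner succeeds, these points exist with probability at least $0.9$, by \eqref{e:precision} and $mp\ge d/c$. By Markov's inequality, at least $k$ of them are positive with probability at least $5/7$. Overall we find $k$ positives with probability at least $0.4$.

Fix the points and the coins, and assume that no point is queried twice. The positions of the first $k$ positive answers determine which $k$ points received them. A union bound over these positions gives
$0.3\le\binom{r+8k}{k}\beta^k\le(e\beta(r/k+8))^k$.
\end{proof}

\begin{lemma}\label{l:tradeoff}
$r=\Omega(d/(pL^2\log m))$.
\end{lemma}
\begin{proof}
Let $y_w=h_{w,t}$ and $k=\lfloor c'd/(t^4\log m)\rfloor$ for a small constant $c'$. If $k=0$, use Lemma~\ref{l:first}. Otherwise apply Fact~\ref{f:sv} with $a=\sqrt d/(2t^2)$. Except with probability $2(2m)^ke^{-d/(8t^4)}\le0.1$, every matrix $A$ whose rows are $k$ of the points has singular values in $(1\pm t^{-2})\sqrt d$.

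For such $A$, the density of $Ag/\sqrt d$ is at most $2^k$ times that of $N(0,(1+t^{-2})^2I_k)$. By \eqref{e:sphere}, all $k$ points are positive with probability at most
\[
O(1)\cdot\big(2\Psi(t/(1+t^{-2}))\big)^k\le(O(p))^k .
\]
Now apply Lemma~\ref{l:count}.
\end{proof}

For the last term, the adversary keeps only the positives near the boundary. They form a slab of width $O(1/t)$, which is hard to hit with pool points.

\begin{lemma}\label{l:slab}
If $m\le2^d$, then $r=\Omega(d\sqrt L)$.
\end{lemma}
\begin{proof}
Let $B=\log(1/\eta)$ and $y_w=\one\{t\le w\cdot x\le t+B/t\}$. This family is hard by Fact~\ref{f:tail}. Put $k=\lfloor d/2\rfloor$, $s=\lfloor d/8\rfloor$, and $\delta=(20m)^{-1/(2s)}=\Omega(1)$.

For a standard Gaussian $k\times d$ matrix $A$, Gram--Schmidt expresses $\det(AA^\top)$ as a product of $k$ independent variables $\chi^2_n$, each with $n\ge d/2$. Each satisfies
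\[
\E(\chi_n^2)^{-s}=\prod_{i=1}^s(n-2i)^{-1}\le(4/d)^s .
\]
By Markov's inequality, $\det(AA^\top)\le(\delta^2d/4)^k$ with probability at most $\delta^{2sk}=(20m)^{-k}$. So with probability at least $0.9$, this happens for no $k$ of the $2m$ points.

The projection of $w$ onto a $k$-dimensional subspace has density at most $\Gamma(\frac d2)/(\pi^{k/2}\Gamma(\frac{d-k}2))\le d^{k/2}$. Thus $Aw$ has density at most $d^{k/2}\det(AA^\top)^{-1/2}\le(2/\delta)^k$. All $k$ points are positive only if $Aw$ lies in a fixed cube of side $B/t$. Lemma~\ref{l:count} with $\beta=2B/(\delta t)$ gives $r=\Omega(dt)$.
\end{proof}

Lemmas~\ref{l:pack} and~\ref{l:first} prove the first part of Theorem~\ref{th:low}. Adding Lemmas~\ref{l:tradeoff} and~\ref{l:slab} proves the second.

\section{Robust Learning with Optimal Query Complexity: Proof of Theorem~\ref{th:main}}\label{s:alg}

This section presents the algorithm and the guarantees of its components. The remaining proofs are in the appendix.

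Both learners make only \emph{sampled queries}: they name a distribution $P$ and receive $x\sim P$ with its label. The \emph{price} of such a query is $\log\norm{dP/d\gamma}_2^2$. An MQ learner can answer any sampled query, and a pool can answer those of low price.

\begin{lemma}\label{l:sim}
Suppose an algorithm makes at most $m^{1/5}$ sampled queries, each of price at most $\frac12\log m$. It can be run on a pool of size $m$, with one label query per sampled query, at a loss of $O(m^{-1/20})$ in success probability.
\end{lemma}

A \emph{view} is an invertible map $V(z)=\theta+Mz$ with operator norm $\norm M\le1$. Querying \emph{through} $V$ means querying $V(z)$ for $z\sim\gamma$, which gives a random example of the labeling $y\circ V$. Define
\[
\kappa(V)=\norm\theta^2+\log(1/|\det M|).
\]
For $P=N(\theta,\Sigma)$ with $\Sigma\preceq I$, Gaussian integration gives
$\norm{dP/d\gamma}_2^2=\det(\Sigma(2I-\Sigma))^{-1/2}\exp(\theta^\top(2I-\Sigma)^{-1}\theta)$.
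So a query through $V$ has price at most $\kappa(V)$. Also $\kappa(V\circ V')\le2\kappa(V)+2\kappa(V')$.

We need two elementary estimators.

\begin{lemma}\label{l:basic}
Each of the following holds with probability at least $0.999$.
\begin{enumerate}
\item[(a)] Query points from $\gamma$ until $n_0$ are positive, for a large constant $n_0$. Let $\hat p$ be the observed fraction of positives and let $\hat t=\Psi^{-1}(\hat p)$. Then $\hat p\in(1\pm0.01)\gamma(y)$. If $y$ is a $(0.01,t)$-instance with $\gamma(y)\le0.6$, then also $t\ge-1/2$ and $|\hat t-t|\le0.05/T$.
\item[(b)] Fix $B,\delta>0$. If $|t|\le B$ and $\err(h_{w,t})$ is small enough in terms of $B$ and $\delta$, then $O_{B,\delta}(d)$ queries from $\gamma$ give a unit vector within $\delta$ of $w$.
\end{enumerate}
\end{lemma}

If $\opt=\Omega(p)$, any hypothesis of mass $O(p)$ is acceptable. The real task is therefore to learn an $(\eta,t)$-instance for a small constant $\eta$. Algorithm~\ref{a:main} finds $w$ first to constant accuracy, then to accuracy $O(1/t)$, and then to the final accuracy. In it, $t_2$ is the constant from Theorem~\ref{th:sharpen} and $C'$ is a large constant.

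\begin{algorithm}[h]
\caption{\textsc{Learn Halfspace}}\label{a:main}
\begin{algorithmic}[1]
\State Use $O(1)$ random queries to rename the labels so that $\gamma(y)\le0.6$.
\State Compute $\hat p,\hat t$ by Lemma~\ref{l:basic}(a). If this needs more than $2n_0/\eps$ queries, \Return the constant $0$.
\If{$\hat t\le t_2+1$}
\State Find $u$ by Lemma~\ref{l:basic}(b), with $B=t_2+2$ and $\delta=0.01/B$.
\Else
\State Find $u_0$ by Theorem~\ref{th:weak}, and improve it to $u$ by Theorem~\ref{th:sharpen}.
\EndIf
\State Obtain $\hat h$ from $(u,\hat t)$ by Theorem~\ref{th:refine}, with $J=\lceil\log_2(C'\hat p/\eps)\rceil$.
\State \Return $\hat h$ if $\gamma(\hat h)\le3\hat p$, and the constant $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Refining a Warm Start}\label{s:refine}

\begin{theorem}\label{th:refine}
For every constant $B\ge1$ there is $\eta_3>0$ such that the following holds. Let $y$ be an $(\eta_3,t)$-instance with direction $w$ and $t\ge-1/2$. Suppose we are given an integer $J\ge1$, a number $\hat t$ with $|\hat t-t|\le0.05/T$, and a unit vector $u$ with $\norm{u-w}\le\min\{B/T,\,0.01/\sqrt T\}$. Then, with probability at least $0.98$, we can find a halfspace with error $O(\err(h_{w,t})+2^{-J}\Psi(t))$. This takes $\poly(d,J)$ time and $O(dJ)$ sampled queries of price $O(J+T^2)$.
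\end{theorem}

We write the unknown boundary as the graph of an affine function over $u^\perp$, so that direction and threshold are learned together. Each round halves the error in the coefficients with $O(d)$ queries. The step lengths decrease geometrically, so the rounds below the noise level add only $O(\opt)$ error. There is thus no need to guess $\opt$ or to select among hypotheses. The proof is in Appendix~\ref{app:refine}.

\subsection{Finding a Good Initialization}\label{s:init}

\begin{theorem}\label{th:weak}
There are constants $\eta_1,t_1,C_1>0$ such that the following holds. On an $(\eta_1,t)$-instance with direction $w$ and unknown $t\ge t_1$, with probability at least $0.98$ we can efficiently find a unit vector within $0.01$ of $w$, using either
\begin{enumerate}
\item[(a)] at most $C_1(1/\Psi(t)+d)$ queries through arbitrary views, or
\item[(b)] for any given $\ell\ge1$, at most $C_1\big(\frac1{\Psi(t)}(1+\frac d{t^4\ell})+dt\big)$ queries through views with $\kappa\le\ell+C_1t^2$.
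\end{enumerate}
\end{theorem}

Constant accuracy is enough. If $\norm{u-w}=D$, then localizing along $u$ produces an instance with threshold about $tD$ whose direction is close to that of $w-u$. Applying Theorem~\ref{th:weak} to this instance halves $D$. Repeating gives the following result, proved in Appendix~\ref{app:sharpen}.

\begin{theorem}\label{th:sharpen}
There are constants $\eta_2,t_2,B_2>0$ such that the following holds. Let $y$ be an $(\eta_2,t)$-instance with direction $w$ and $t\ge t_2$. Given $\hat t$ with $|\hat t-t|\le0.05/t$ and a unit vector $u_0$ within $0.01$ of $w$, with probability at least $0.98$ we can efficiently find a unit vector $u$ with $\norm{u-w}\le B_2/t\le0.01/\sqrt t$, using either
\begin{enumerate}
\item[(a)] $O(1/\Psi(t)+d\log t)$ sampled queries, or
\item[(b)] for any given $\ell\ge1$, $O\big(\frac1{\Psi(t)}(1+\frac d{t^4\ell})+dt\big)$ sampled queries of price at most $2\ell+O(t^2)$.
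\end{enumerate}
\end{theorem}

The rest of this section describes Algorithm~\ref{a:pool}, which proves Theorem~\ref{th:weak}(b). We set $K=10^6$, and then choose, in this order, a small constant $\alpha$, a large constant $k_0$, and a large $t_1$. We require $\eta_1\le\alpha$. A sample from $\gamma_{y\circ V}$ is obtained by querying through $V$ until the label is positive.

\begin{algorithm}[h]
\caption{\textsc{Pool Initialization}$(\ell)$}\label{a:pool}
\begin{algorithmic}[1]
\State Compute $\hat t$. Choose $q\in[7\hat t^2,8\hat t^2]$ with $\alpha q$ an integer, and let $k=\lceil k_0(1+d/(\hat t^4\ell))\rceil$.
\State Let $a_0,\dots,a_{n-1}$ consist of $kj^2$ copies of $1/(qkj^2)$, for $j=1,\dots,\alpha q$ in turn.
\State Let $A_i=\sum_{l<i}a_l$, so that $A_n=\alpha$. Let $V_0$ be the identity.
\For{$i=0,\dots,n-1$} \Comment{\textbf{Walk}}
\State Draw $Z_i\sim\gamma_{y\circ V_i}$ and set $V_{i+1}(z)=V_i\big(a_iZ_i+\sqrt{1-a_i^2}\,z\big)$.
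\EndFor
\State Draw $a$ uniformly from $[\alpha/2,\alpha)$. Let $I$ satisfy $A_I\le a<A_{I+1}$, and put $y'=y\circ V_I$.
\State Estimate the threshold of $y'$ by $\hat\tau$. Let $\omega=1-K/\hat\tau$ and $n'=\lceil kq^2\rceil$. \Comment{\textbf{Jump}}
\State Draw $n'$ points $X_i\sim\gamma_{y'}$. Set $U(z)=\frac\omega{n'}\sum_iX_i+\sqrt{1-\omega^2/n'}\,z$ and $y''=y'\circ U$.
\State Let $W=\lceil d/\alpha\rceil$. Draw $\lceil8W\hat t/\varphi(K+6)\rceil$ random examples $(z_j,Y_j)$ of $y''$. \Comment{\textbf{Fit}}
\State Find the shortest $v=\sum_jc_jz_j$ with $\sum_jc_j=1$ and $0\le c_j\le Y_j/W$. \Return $v/\norm v$.
\end{algorithmic}
\end{algorithm}

Each of the $\alpha q$ phases of the walk raises the rate of positives by roughly a constant factor. The whole walk therefore costs about as much as its first $k$ positives. The difficulty is that $k$ can be far smaller than $d$, so the center of the view consists mostly of sampling error. The next lemma shows that this error hardly affects the mass of any fixed function, in any dimension.

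\begin{lemma}[Tracking]\label{l:track}
Let $q\ge2$ and let $a_0,\dots,a_{n-1}>0$ satisfy $\zeta:=q^2\sum_ia_i^2\le1/16$. Let $Z_0,\dots,Z_{n-1}$ be any random vectors, and define $V_i$ by the recursion in Algorithm~\ref{a:pool}. Fix $f:\R^d\to[0,2]$ and put $f_i=f\circ V_i$. Let $n^*\le n$ be a stopping time for the filtration $\mathcal F_i=\sigma(Z_0,\dots,Z_{i-1})$. Suppose that, whenever $i<n^*$, we have $\gamma(f_i)\ge e^{-q}$, and the law of $Z_i$ given $\mathcal F_i$ has mean $\mu_i$ and a density $\rho_i$ with respect to $\gamma$ satisfying $\norm{\rho_i}_2\le e^q$. Then for $\delta\in(0,1)$, except with probability $O(\zeta/\delta^2)$,
\[
\Big|\log\frac{\gamma(f_j)}{\gamma(f)}-\sum_{i<j}a_i\,\mu(f_i)\cdot\mu_i\Big|\le\delta\qquad\text{for all }j\le n^*.
\]
\end{lemma}

We apply this to $h=h_{w,t}$ and to $h+|y-h|$, and subtract to follow the relative noise rate. Noise can initially displace the mean of the positives by order $\eta_1t$. The next inequality says that a large displacement forces the noise rate down, so it cannot last long.

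\begin{lemma}[Self-correction]\label{l:drift}
Let $h=h_{w,\tau}$ with $\tau\ge0$, let $y$ be a labeling, and put $b=|y-h|$. If $r=\gamma(b)/\gamma(h)\le1/8$, then, with the convention $0/0=0$,
\[
\big(\mu(h+b)-\mu(h)\big)\cdot\mu(y)\le2-\frac{\norm{\mu(y)-\mu(h)}^2}{14r}.
\]
\end{lemma}

At a random time, then, the mean is accurate and positives are cheap. The next two lemmas assume that $\hat t$ and $\hat\tau$ are as accurate as Lemma~\ref{l:basic}(a) promises. In particular, $6t^2\le q\le9t^2$. Constants in bounds of the form $O(\alpha)$ and $O(\sqrt\alpha/t)$ do not depend on $\alpha$.

\begin{lemma}[Walk]\label{l:walk}
Except with probability $O(\alpha)$, the walk makes $O(k/\Psi(t))$ queries, its views have $\kappa\le\ell/4+O(t^2)$, and $y'$ is a $(6\alpha,\tau)$-instance with direction $w$ satisfying
\[
t/2\le\tau\le2t,\qquad\norm{\mu(y')-\tau w}\le2,\qquad\gamma(y')=\Omega\big(e^{\alpha t^2/16}\Psi(t)\big).
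\]
\end{lemma}

The jump then moves the view to within constant distance of the boundary. Labels deep on the positive side may now be arbitrary, as in Lemma~\ref{l:slab}. We keep control of the negative side and of a thin slab.

\begin{lemma}[Jump]\label{l:jump}
Suppose $y'$ is as in Lemma~\ref{l:walk}. Except with probability $O(\alpha)$, the jump makes $O(k/\Psi(t))$ queries, $\kappa(U)\le\ell/4+O(t^2)$, and there is $\tau'\in[K-5,K+5]$ such that, for $S=\{z:\tau'\le w\cdot z\le\tau'+1/t\}$,
\[
\gamma\big((1-y'')\one_S\big)=O(\sqrt\alpha/t),\qquad
\E_{z\sim\gamma}\big[y''(z)(\tau'-w\cdot z)_+\big]=O(\sqrt\alpha/t).
\]
\end{lemma}

These two bounds suffice for the last step, which finds the shortest vector in the reduced convex hull \cite{BB00} of the positives. Appendix~\ref{app:weak} proves the four lemmas and Theorem~\ref{th:weak}.

\appendix
\section*{Appendix}

Appendix~\ref{app:basic} treats the pool simulation and the elementary estimators. Appendix~\ref{app:refine} analyzes the refinement, and Appendices~\ref{app:weak} and~\ref{app:sharpen} analyze the initialization. Appendix~\ref{app:main} combines them.

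\section{Omitted Details in Section~\ref{s:alg}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{l:sim}]
Let $\rho=dP/d\gamma$ and $M=m^{3/4}$. Scan unused pool points, accepting $x$ with probability $\min\{1,\rho(x)/M\}$, and query the first one accepted. We have $\gamma(\min\{\rho,M\})\ge1-\norm\rho_2^2/M\ge1-m^{-1/4}$. So the law of the accepted point is within total variation $m^{-1/4}$ of $P$, and the scan uses $O(M)$ points in expectation. Sum over the queries and apply Markov's inequality to the number of points used.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:basic}]
(a) The number of queries has mean $n_0/\gamma(y)$ and variance at most $n_0/\gamma(y)^2$, so Chebyshev's inequality gives the first claim. Under the additional assumptions, $t,\hat t\ge-1/2$ and $|\log\Psi(\hat t)-\log\Psi(t)|\le0.021$. The bound on $|\hat t-t|$ follows since $\lambda(s)\ge\max\{1/2,s\}$ for $s\ge-1/2$.

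(b) By Cauchy--Schwarz, $\E[xy(x)]$ is within $\sqrt{\err(h_{w,t})}$ of $\varphi(t)w$. Its empirical estimate from $n$ examples has mean squared error at most $d/n$. Normalize this estimate.
\end{proof}

\section{Omitted Proofs from Section~\ref{s:refine}}\label{app:refine}

A \emph{design} is a list of $n$ independent pairs $(\tilde x_i,\xi_i)$, where $\tilde x_i=(1,x_i')$ with $x_i'\sim N(0,I_{d-1})$, and $\xi_i$ is independently uniform on $[-10,10]$. For $\Delta\in\R^d$ and $Y\in\{0,1\}^n$, put
\[
Y_i^\Delta=\one\{\xi_i\ge\Delta\cdot\tilde x_i\},\qquad G(Y)=\frac{10}n\sum_i(1-2Y_i)\tilde x_i .
\]

\begin{lemma}\label{l:design}
There are a constant $c_0>0$, a size $n=O(d)$, and a notion of \emph{good} design with the following properties. A design is good except with probability $e^{-d}/100$, and goodness can be checked in time $e^{O(d)}$. For a good design, $\norm{G(Y)-\Delta}\le1/2$ whenever $\norm\Delta\le1$ and $Y$ differs from $Y^\Delta$ in at most $c_0n$ places.
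\end{lemma}
\begin{proof}
Fix a $c_0^2$-net of the unit ball of size $e^{O(d)}$. Call a design good if $\norm{\frac1n\sum_i\tilde x_i\tilde x_i^\top}\le2$ and every net point $\Delta_0$ satisfies:
\begin{enumerate}
\item[(i)] $\norm{G(Y^{\Delta_0})-\Delta_0}\le1/8$;
\item[(ii)] at most $c_0n$ indices have $|\xi_i-\Delta_0\cdot\tilde x_i|\le c_0$.
\end{enumerate}
Given $\tilde x_i$, the mean of $10(1-2Y_i^{\Delta_0})$ is $\Delta_0\cdot\tilde x_i$ clipped to $[-10,10]$. Since $\E\tilde x\tilde x^\top=I$,
\[
\norm{\E G(Y^{\Delta_0})-\Delta_0}\le\big(\E(|\Delta_0\cdot\tilde x|-10)_+^2\big)^{1/2}\le0.01 .
\]
An index falls in the band of (ii) with probability at most $c_0/10$. The vectors $\tilde x_i$ and the summands of $G$ are $O(1)$-subgaussian. By standard concentration \cite{Ver18}, each condition therefore fails with probability at most $e^{O(d)-\Omega(n)}$. A union bound gives the claimed probability when $n$ is a large multiple of $d$.

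Let $\Delta_0$ be the net point nearest to $\Delta$. By the spectral condition, at most $2c_0^2n$ indices have $|(\Delta-\Delta_0)\cdot\tilde x_i|>c_0$. With (ii), this shows that $Y$ and $Y^{\Delta_0}$ differ in at most $4c_0n$ places. The spectral condition then gives $\norm{G(Y)-G(Y^{\Delta_0})}\le20\sqrt{8c_0}$. Choose $c_0$ so that $20\sqrt{8c_0}+1/8+c_0^2\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:refine}]
Let $h=h_{w,t}$. Use coordinates $x=(x_1,x')$ with $x_1=u\cdot x$, and write $w=(c,w')$ and $\tilde x=(1,x')$. Then
\[
h(x)=\one\{x_1\ge\beta^*\cdot\tilde x\},\qquad\beta^*=(t,-w')/c .
\]
Set $\beta_0=(\hat t,0)$, $\sigma_0=\min\{0.1,\,5B^2/\max\{1,\hat t\}\}=\Theta(1/T)$, and $\sigma_j=2^{-j}\sigma_0$. With $D=\norm{u-w}$ we have $c=1-D^2/2$, so
$\norm{\beta^*-\beta_0}\le TD^2+0.05/T+2D\le\sigma_0$.

In round $j=0,\dots,J-1$, draw a design and query the points $(\beta_j\cdot\tilde x_i+\sigma_j\xi_i,\,x_i')$, obtaining labels $Y$. Let $\hat\Delta$ be the projection of $G(Y)$ onto the unit ball, and set $\beta_{j+1}=\beta_j+\sigma_j\hat\Delta$. Output $\one\{x_1\ge\beta_J\cdot\tilde x\}$.

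If $J\le e^d$, all designs are good with probability at least $0.99$. If $J>e^d$, check each design in $\poly(J)$ time and repeat the round when it is not good. With probability at least $0.99$, at most $2J$ designs are then drawn.

\emph{Price and noise.} Whatever the labels are, $\norm{\beta_j-\beta_0}\le2\sigma_0$. So for a query in round $j$, the difference $x_1-t$ is the sum of a term bounded by $O(1/T)$ and a centered Gaussian with standard deviation at most $2\sigma_0\le\min\{0.2,O(1/T)\}$. The density $\rho$ of the query with respect to $\gamma$ equals $1/(20\sigma_j\varphi(x_1))$ on its support. Taking the expectation over the query and using $\varphi(t)=\Theta(T\Psi(t))$,
\[
\norm\rho_2^2=\frac{\E\exp\big(t(x_1-t)+(x_1-t)^2/2\big)}{20\sigma_j\varphi(t)}=O\big(2^j/\Psi(t)\big).
\]
This proves the price bound. By Cauchy--Schwarz, the label disagrees with $h$ with probability at most $\norm\rho_2\sqrt{\err(h)}=O\big(\sqrt{2^j\err(h)/\Psi(t)}\big)$. Conditioning on a good design at most doubles this bound.

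\emph{Convergence.} Let $J^*$ be the largest $j\le J$ with $2^j\err(h)\le\eta_3\Psi(t)$. By Markov's inequality and a geometric sum, every round $j<J^*$ has at most $c_0n$ labels that disagree with $h$, except with total probability $O(\sqrt{\eta_3})\le0.01$. The labels of $h$ in round $j$ are $Y^\Delta$ for $\Delta=(\beta^*-\beta_j)/\sigma_j$. Lemma~\ref{l:design} and induction give $\norm{\beta_j-\beta^*}\le\sigma_j$ for $j\le J^*$. The later steps have total length at most $2\sigma_{J^*}$, so $\norm{\beta_J-\beta^*}\le3\sigma_{J^*}$.

Finally, $\varphi(t+s)\le\varphi(t)e^{T|s|}$. So the output disagrees with $h$ with probability
\[
\E|\Psi(\beta_J\cdot\tilde x)-\Psi(\beta^*\cdot\tilde x)|
\le\varphi(t)\E\Big[|(\beta_J-\beta^*)\cdot\tilde x|\,e^{T|\beta_J\cdot\tilde x-t|+T|\beta^*\cdot\tilde x-t|}\Big].
\]
Both $\beta_J$ and $\beta^*$ are within $O(1/T)$ of $(t,0)$. By Cauchy--Schwarz, the right side is $O(\sigma_{J^*}\varphi(t))=O(2^{-J^*}\Psi(t))=O(\err(h)+2^{-J}\Psi(t))$.
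\end{proof}

\section{Omitted Proofs from Section~\ref{s:init}}\label{app:weak}

\subsection{Proof of Lemma~\ref{l:track}}

Condition on $\mathcal F_i$ with $i<n^*$. Let $g=f_i/\gamma(f_i)$, and let $g^{=j}$ be its degree-$j$ Hermite component. Then $g^{=0}=1$ and $g^{=1}(z)=\mu(f_i)\cdot z$. We bound the components by the usual proof of the level-$j$ inequalities \cite{OD14}. Primes denote conjugate exponents.

Since $\norm g_1=1$ and $g\le2e^q$, we have $\norm g_{(2q)'}\le(2e^q)^{1/(2q)}\le2$. H\"older's inequality and Fact~\ref{f:hyper} give
\[
\norm{g^{=j}}_2^2\le\norm g_{(2q)'}\norm{g^{=j}}_{2q}\le2(2q)^{j/2}\norm{g^{=j}}_2 .
\]
A second use of Fact~\ref{f:hyper} gives $\norm{g^{=j}}_{2q}\le2(2q)^j$. By interpolation, $\norm{\rho_i}_{q'}\le\norm{\rho_i}_2^{2/q}\le e^2$. Hence $\E[F(Z_i)^2\mid\mathcal F_i]\le e^2\norm F_{2q}^2$ for every function $F$.

The Hermite expansion of the Ornstein--Uhlenbeck operator gives
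\[
R_i:=\frac{\gamma(f_{i+1})}{\gamma(f_i)}-1=a_i\,\mu(f_i)\cdot Z_i+E_i,\qquad E_i=\sum_{j\ge2}a_i^jg^{=j}(Z_i).
\]
The linear term has conditional $L^2$ norm $O(qa_i)$. Since $2qa_i\le1/2$, the remainder $E_i$ has conditional $L^2$ norm $O(q^2a_i^2)$.

It follows that $\E\sum_{i<n^*}(|E_i|+R_i^2)=O(\zeta)$, so this sum is at most $\delta/4$ except with probability $O(\zeta/\delta)$. In that case $|R_i|\le1/2$ and $|\log(1+R_i)-R_i|\le R_i^2$ for all $i<n^*$. The martingale $\sum_{i<\min\{j,n^*\}}a_i\,\mu(f_i)\cdot(Z_i-\mu_i)$ has variance $O(\zeta)$. By Doob's inequality, it stays within $\delta/2$ of zero except with probability $O(\zeta/\delta^2)$. Summing $\log(1+R_i)$ over $i<j$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{l:drift}}

Let $b_+$ and $b_-$ be the positive and negative parts of $y-h$. Put $r_\pm=\gamma(b_\pm)/\gamma(h)$ and $P_\pm=r_\pm(\mu(b_\pm)-\mu(h))$, with $P_\pm=0$ if $r_\pm=0$. Then
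\begin{equation}\label{e:means}
\mu(h+b)-\mu(h)=\frac{P_++P_-}{1+r},\qquad\mu(y)-\mu(h)=\frac{P_+-P_-}{1+r_+-r_-}.
\end{equation}
If $\gamma(b_\pm)=\Psi(s)$, then $s\ge\tau$, and Fact~\ref{f:tail} gives
\[
\norm{\mu(b_\pm)}^2-\norm{\mu(h)}^2\le s^2+2-\tau^2\le2+2\log(1/r_\pm).
\]
Using $2(v-v')\cdot v'=\norm v^2-\norm{v'}^2-\norm{v-v'}^2$, we obtain
\[
P_\pm\cdot\mu(h)\le r_\pm\big(1+\log(1/r_\pm)\big)-\frac{\norm{P_\pm}^2}{2r_\pm}\le1-\frac{\norm{P_\pm}^2}{2r}.
\]
Let $H=\norm{P_+}^2+\norm{P_-}^2$. By \eqref{e:means} and $r\le1/8$,
\[
(P_++P_-)\cdot\mu(y)\le2-\frac H{2r}+\frac{\norm{P_+}^2-\norm{P_-}^2}{1+r_+-r_-}\le2-\frac H{4r},
\]
and $\norm{\mu(y)-\mu(h)}^2\le3H$. Divide the last display by $1+r\le9/8$. \qed

\subsection{Proof of Lemma~\ref{l:walk}}

Let $h=h_{w,t}$. Each view has the form $V_i(z)=\theta_i+\sigma_iz$, so $h_i:=h\circ V_i=h_{w,\tau_i}$ for some $\tau_i$. Put
\[
y_i=y\circ V_i,\qquad r_i=\gamma(|y_i-h_i|)/\gamma(h_i),\qquad e_i=\norm{\mu(y_i)-\mu(h_i)}.
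\]
Let $n^*$ be the first $i$ with $r_i>1/8$ or $\tau_i\notin[t/2,2t]$, or $n$ if there is none. For $i<n^*$, both $\gamma(h_i)$ and $\gamma(y_i)$ are at least $\frac78\Psi(2t)\ge e^{-q/2}$. So $Z_i$ has conditional density at most $e^{q/2}$, and its conditional mean is $\mu(y_i)$. Moreover, $\zeta=\sum_j1/(kj^2)\le2/k_0$.

Apply Lemma~\ref{l:track} with $\delta=\alpha$ to $h$ and to $h+|y-h|$. For $k_0\ge\alpha^{-3}$, both conclusions hold except with probability $O(\alpha)$. Assume that they do.

\emph{Noise.} Subtract the two conclusions and use Lemma~\ref{l:drift}. For $j\le n^*$,
\[
\log(1+r_j)+\sum_{i<j}\frac{a_ie_i^2}{14r_i}\le r_0+2A_j+2\alpha\le5\alpha .
\]
Hence $r_j\le6\alpha$ for all $j\le n^*$, and so $\sum_{i<n^*}a_ie_i^2\le420\alpha^2$.

\emph{Progress.} The product $\mu(h_i)\cdot\mu(y_i)$ differs from $\lambda(\tau_i)^2$ by at most $(\lambda(\tau_i)^2+e_i^2)/2$. For $i<n^*$ we have $\lambda(\tau_i)^2\in[t^2/4,4t^2+2]$. The conclusion for $h$ therefore gives
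\begin{equation}\label{e:progress}
\frac{t^2A_j}8-1\le\log\frac{\Psi(\tau_j)}{\Psi(t)}\le7\alpha t^2+1\qquad(j\le n^*).
\end{equation}
By Fact~\ref{f:tail}, $\Psi(t/2)\ge e^{3t^2/8}\Psi(t)$ and $\Psi(2t)\le e^{-3t^2/2}\Psi(t)$. Thus $\tau_{n^*}\in[t/2,2t]$. Neither stopping condition holds at $n^*$, so $n^*=n$.

Since $\Pr[I=i]\le2a_i/\alpha$, we have $e_I\le1$ except with probability $840\alpha$. Then $\norm{\mu(y_I)-\tau_Iw}\le2$. The lower bound on $\gamma(y_I)$ follows from \eqref{e:progress} and $A_I\ge\alpha/2-1/q$.

\emph{Queries.} Given all the $Z_i$, the number of queries in step $i$ is geometric with mean $1/\gamma(y_i)$. In phase $j$ we have $t^2A_i\ge t^2(j-1)/q\ge(j-1)/9$. By \eqref{e:progress}, the conditional expectation of the total is
\[
O(k/\Psi(t))\sum_{j\ge1}j^2e^{-(j-1)/72}=O(k/\Psi(t)).
\]
Markov's inequality gives the query bound.

\emph{Views.} We have $\theta_j=\sum_{i<j}a_i\sigma_iZ_i$ and $d\log(1/\sigma_j)\le d\sum_ia_i^2\le2d/(kq^2)$. For $i<n^*$, Fact~\ref{f:tail} gives $\norm{\mu(y_i)}^2\le q$, and Jensen's inequality gives
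\begin{equation}\label{e:second}
\E[\norm{Z_i}^2\mid\mathcal F_i]\le4\log\big(e^{q/2}\E_{z\sim\gamma}e^{\norm z^2/4}\big)\le2(d+q).
\end{equation}
Apply Doob's inequality to the stopped martingale part of $\theta_j$. Except with probability $\alpha$, all $j\le n^*$ satisfy $\kappa(V_j)=O\big(q+(d+q)/(\alpha kq^2)\big)$. Since $d/(kq^2)\le\ell/k_0$, this is at most $\ell/4+O(t^2)$ for large $k_0$. \qed

\subsection{Proof of Lemma~\ref{l:jump}}

Let $\mu=\mu(y')$ and $\bar\theta=\omega\mu$. For $t\ge t_1$,
\[
\norm{\bar\theta-(\tau-K)w}\le2+K|1-\tau/\hat\tau|\le3 .
\]
So $\bar\theta=\vartheta w+v$, where $\vartheta\in[t/4,2t]$, $v\perp w$, and $\norm v\le3$. For $s\in\{1/t,-1\}$, put
\[
b_s(x)=|y'(x)-h_{w,\tau}(x)|\cdot\one\{w\cdot x\le\tau+s\}.
\]
We first bound the mass of $b_s$ under $N(\bar\theta,I)$, and then pass to the view $U$.

\emph{The exact shift.} Let $G(x)=\exp(v\cdot x-\norm v^2/2)$. Since $\vartheta\tau-\vartheta^2/2\le\tau^2/2$, the density of $N(\bar\theta,I)$ with respect to $\gamma$ is at most $e^{\tau^2/2}H(x)$, where $H(x)=e^{\vartheta(w\cdot x-\tau)}G(x)$. Fix $\Lambda>0$. The region $H\le\Lambda$ contributes at most $\Lambda e^{\tau^2/2}\cdot6\alpha\Psi(\tau)=O(\Lambda\alpha/t)$.

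For the other region, condition on the component of $x$ orthogonal to $w$, which determines $G$. The conditions $H>\Lambda$ and $w\cdot x\le\tau+s$ confine $w\cdot x$ to an interval of length
\[
\vartheta^{-1}\big(\log(Ge^{\vartheta s}/\Lambda)\big)_+\le Ge^{\vartheta s}/(\Lambda\vartheta).
\]
Under $N(\bar\theta,I)$, the variable $w\cdot x$ has conditional density at most $1$, and $\E G\le e^9$. So this region contributes $O(e^{\vartheta s}/(\Lambda t))$. Choosing $\Lambda=e^{\vartheta s/2}/\sqrt\alpha$ gives
\begin{equation}\label{e:shift}
\E_{z\sim\gamma}b_s(\bar\theta+z)=O\big(\sqrt\alpha\,e^{\vartheta s/2}/t\big).
\end{equation}

\emph{The empirical shift.} We use Lemma~\ref{l:track} with a new sequence. Take $Z_i=X_i-\mu$, $\sigma_i^2=1-i\omega^2/n'^2$, and $a_i=\omega/(n'\sigma_i)$ for $0\le i<n'$. The resulting last view is $U-\bar\theta$, and $\zeta\le2/k$. Each $Z_i$ has mean zero and density
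\[
\frac{y'(z+\mu)}{\gamma(y')}\,e^{-\mu\cdot z-\norm\mu^2/2}.
\]
Since $\gamma(y')\ge e^{-q/2}$ and $\norm\mu^2\le q$, this density has $L^2$ norm at most $e^q$. Apply the lemma to $f(z)=b_s(\bar\theta+z)+e^{-q}$ with $\delta=1/2$. The drift vanishes. By \eqref{e:shift}, except with probability $O(1/k)$,
\begin{equation}\label{e:after}
\gamma(b_{1/t}\circ U)=O(\sqrt\alpha/t),\qquad\gamma(b_{-1}\circ U)=O(e^{-t/8}).
\end{equation}

Let $\sigma=\sigma_{n'}$ and $\tau'=(\tau-w\cdot U(0))/\sigma$, so that $w\cdot U(z)-\tau=\sigma(w\cdot z-\tau')$. The one-dimensional version of \eqref{e:second} shows that $w\cdot(U(0)-\bar\theta)$ has variance $O(q/n')=O(1/k)$. Hence $\tau'\in[K-5,K+5]$ except with probability $O(1/k)$.

On $S$ we have $1-y''=b_{1/t}\circ U$, which gives the first bound of the lemma. In the second bound, the points with $0<\tau'-w\cdot z\le2$ contribute at most $2\gamma(b_{1/t}\circ U)$. By Cauchy--Schwarz, the others contribute at most $(K+6)\gamma(b_{-1}\circ U)^{1/2}$. By \eqref{e:after}, both terms are $O(\sqrt\alpha/t)$ for $t\ge t_1$.

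\emph{Cost.} The expected number of queries is
\[
O(n'/\gamma(y'))=O\big(kq^2e^{-\alpha t^2/16}/\Psi(t)\big)=O(k/\Psi(t)).
\]
As in \eqref{e:second}, $\E\norm{U(0)-\bar\theta}^2\le2(d+q)/n'$. Also $d\log(1/\sigma)\le d/n'\le\ell/k_0$. Markov's inequality gives the bounds on the queries and on $\kappa(U)$. \qed

\subsection{Proof of Theorem~\ref{th:weak}}

(a) Let $h=h_{w,t}$. Compute $\hat t$, draw $X\sim\gamma_y$, and let $V(z)=\sqrt{1-\hat t^{-2}}\,X+z/\hat t$. At a loss of $\eta_1$ in probability, assume $X\sim\gamma_h$. If $X$ were drawn from $\gamma$, then $V(z)$ would have law $\gamma$. Since $\gamma_h\le\gamma/\Psi(t)$, we get $\E_X\gamma(|y-h|\circ V)\le\eta_1$. So with probability at least $0.998$, we have both $\gamma(|y-h|\circ V)\le1000\eta_1$ and $w\cdot X\in[t,t+7/t]$. Then $h\circ V=h_{w,\tau}$ with $|\tau|\le8$. For small $\eta_1$, Lemma~\ref{l:basic}(b) applied to $y\circ V$ finishes the proof.

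(b) Run Algorithm~\ref{a:pool} and assume the conclusions of Lemmas~\ref{l:walk} and~\ref{l:jump}. The last stage draws $O(Wt)$ examples, with a constant that depends only on $K$. The number $n_S$ of them that lie in $S$ has mean at least $4W$. By Chebyshev's inequality, Markov's inequality, and Fact~\ref{f:sv}, the following hold except with probability $O(\sqrt\alpha)$:
\begin{enumerate}
\item[(i)] $n_S\ge2W$, and at most $W$ examples in $S$ are labeled $0$;
\item[(ii)] $\sum_jY_j(\tau'-w\cdot z_j)_+\le W$;
\item[(iii)] the components orthogonal to $w$ of the examples in $S$ form a matrix of norm at most $3\sqrt{n_S}$.
\end{enumerate}
For (iii), note that membership in $S$ depends only on $w\cdot z$.

By (i), $S$ contains at least $n_S/2\ge W$ positives, so their average is feasible for the convex program. Its component along $w$ lies in $[\tau',\tau'+1]$. By (iii), its orthogonal component has norm at most $3\sqrt2$. Hence $\norm v\le\tau'+6$, even if the program is solved only to additive accuracy $1/2$. By (ii), every feasible $v$ has $w\cdot v\ge\tau'-1$. Therefore
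\[
\big\|v/\norm v-w\big\|^2\le14/(K+1)<10^{-4}.
\]
The two threshold estimates fail with probability at most $0.002$, so the total failure probability is below $0.02$ for small $\alpha$. The number of queries is $O(k/\Psi(t)+dt)$. All views, including $V_I\circ U$, have $\kappa\le\ell+O(t^2)$. \qed

\section{Sharpening the Initialization: Proof of Theorem~\ref{th:sharpen}}\label{app:sharpen}

Let $h=h_{w,t}$ and $\eta_2=\eta_1/100$. We choose a large constant $B_1$ and then a large $t_2$.

\paragraph{Cheap Positives}
Query points from $\gamma$ conditioned on $u_0\cdot x\ge0.9\hat t$ until one is positive, and let $\nu$ be its law. These queries have price $O(t^2)$. A point from $\gamma_h$ satisfies the condition except with probability $e^{-t}$. So $\nu$ is within total variation $\eta_2+e^{-t}\le0.01$ of $\gamma_h$. One sample takes at most $2\Psi(0.9\hat t)/\Psi(t)\le e^{-t^2/3}/\Psi(t)$ queries in expectation. We will draw $O(t^2)$ samples, at an expected total cost of $O(1/\Psi(t))$.

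\paragraph{Measuring the Distance to $w$}
Let $u$ be a unit vector, $D=\norm{u-w}$, and $c=u\cdot w=1-D^2/2$. For $X\sim\gamma_h$, the variable $u\cdot X$ is $c\,(w\cdot X)$ plus an independent centered Gaussian with standard deviation at most $D$. By Fact~\ref{f:tail},
\begin{equation}\label{e:median}
\Pr_{X\sim\nu}\big[|u\cdot X-ct|\le4/t+3D\big]\ge0.96 .
\end{equation}
The median $M$ of $O(t)$ samples of $u\cdot X$ lies in this range except with probability $e^{-t}$. Put $\hat D(u)=\sqrt{2(1-M/\hat t)_+}$. Then $|\hat D^2-D^2|\le11/t^2+7D/t$, which implies
\begin{equation}\label{e:dist}
|\hat D-D|\le9/t .
\end{equation}
Indeed, otherwise $|\hat D^2-D^2|>\frac9t\max\{D,\frac9t\}\ge7D/t+18/t^2$.

\paragraph{The Algorithm}
Start with $u=u_0$ and store its estimate $\hat D$. While $\hat D>B_1/\hat t$, make the following attempt, for at most $\hat t$ attempts in all.
\begin{enumerate}
\item Draw $X\sim\nu$ and $g\sim N(0,1)$. With $\sigma=1/\hat t$, set
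\[
R=(1-\sigma^2)\,u\cdot X+\sigma\sqrt{1-\sigma^2}\,g,\qquad V_R(z)=Ru+z-(1-\sigma)(u\cdot z)u .
\]
\item Apply Theorem~\ref{th:weak} to $y\circ V_R$ to obtain $\hat v$. Allow it $C_1(e^{\hat t^2/8}+d)$ queries in case (a). In case (b), allow it $C_1(e^{\hat t^2/8}(1+d/\ell)+2d\hat t\hat D)$ queries and views with $\kappa\le\ell+C_1\hat t^2$. Abandon the attempt if $|R|>2\hat t$ or if the call does not return a vector within these limits.
\item Let $u'$ be the normalization of $u+\hat D\hat v$. If $\hat D(u')\le\hat D/2$, replace $(u,\hat D)$ by $(u',\hat D(u'))$.
\end{enumerate}

\paragraph{Success of an Attempt}
Suppose that all estimates so far satisfy \eqref{e:dist}. Then $\hat D\le0.02$ and $D=(1+O(1/B_1))\hat D$. Write $w=cu+sv$ for a unit vector $v\perp u$, so that $s\in[0.999D,D]$.

If $X$ were drawn from $\gamma$, its conditional law given $R$ would be the law of $V_R(z)$ for $z\sim\gamma$. By Bayes' rule, drawing $X$ from $\gamma_h$ instead reweights the law of $R$ by $\gamma(h\circ V_R)/\Psi(t)$. For $X\sim\gamma_h$ we therefore have
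\[
\E\,\frac{\gamma(|y-h|\circ V_R)}{\gamma(h\circ V_R)}=\frac{\gamma(|y-h|)}{\Psi(t)}\le\eta_2 .
\]
For $X\sim\nu$, this ratio is thus at most $\eta_1$ with probability at least $0.98$.

By \eqref{e:median}, $R=ct+O(D)$ with probability at least $0.95$. The halfspace $h\circ V_R$ has normal proportional to $c\sigma u+sv$, and this direction is within $O(1/B_1)$ of $v$. Its threshold is
\[
\tau=\frac{t-cR}{\sqrt{s^2+c^2\sigma^2}}=\frac{ts^2+O(D)}{\sqrt{s^2+c^2\sigma^2}}=(1+O(1/B_1))\,ts .
\]
For large $B_1$, this gives $t_1\le\tau\le2\hat t\hat D\le t/20$. So $y\circ V_R$ is an $(\eta_1,\tau)$-instance, and the limits in Step 2 suffice. With probability at least $0.9$ we obtain $\norm{\hat v-v}\le0.02$. Then
\[
\norm{u+\hat D\hat v-w}\le D^2/2+|\hat D-s|+0.02\hat D\le D/10,
\]
and $\norm{u'-w}\le D/5$. If the new estimate satisfies \eqref{e:dist}, then $u'$ is accepted.

\paragraph{Total Cost}
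All $O(t)$ estimates satisfy \eqref{e:dist} except with probability $O(te^{-t})$. Until one fails, each attempt is accepted with conditional probability at least $0.8$. Each value of $u$ therefore receives $O(1)$ attempts in expectation. After $j$ acceptances, $\hat D\le0.02\cdot2^{-j}$, so there are $O(\log t)$ values. The expected total allowance is
\[
O(\log t)\,(e^{t^2/8}+d)\quad\text{in case (a)},\qquad
O(\log t)\,e^{t^2/8}(1+d/\ell)+O(dt)\quad\text{in case (b)}.
\]
Since $1/\Psi(t)\ge e^{t^2/2}$, both are within the claimed bounds. By Markov's inequality, with probability at least $0.98$ the query bound holds and the loop ends with an accurate $\hat D\le B_1/\hat t$. Then $D\le B_2/t$ for $B_2=2B_1+9$, and $B_2/t\le0.01/\sqrt t$ for large $t_2$. Finally, $\kappa(V_R)=R^2+\log\hat t=O(t^2)$, so all prices in case (b) are at most $2\ell+O(t^2)$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

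Run Algorithm~\ref{a:main}. With MQs, use part (a) of Theorems~\ref{th:weak} and~\ref{th:sharpen}. With a pool, use part (b) with $\ell=\frac18\log m$.

The first two lines are accurate except with probability $0.002$, and they use $O(1/p)$ queries. If the second line returns $0$, then $\gamma(y)\le\eps$ and we are done. Otherwise $\gamma(y)$ and $\hat p$ are both $\Theta(p)$, so the algorithm knows $\QM$ and $Q_m$ up to constant factors. From this point on, we stop it and output $0$ if it exceeds a large multiple of the relevant bound or reaches an undefined step. With a pool, we do the same if it requests a price above $\frac12\log m$. The query and time bounds then hold for every labeling.

Let $\eta>0$ be a constant small enough for all the components, where Theorem~\ref{th:refine} is used with $B=B_2$. If $\opt>\eta\gamma(y)/2$, then the output has mass at most $3\hat p$, and hence error at most $3\hat p+\gamma(y)=O(\opt)$.

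Otherwise an optimal halfspace $h_{w,t}$ makes $y$ an $(\eta,t)$-instance, with $\Psi(t)=\Theta(p)$ and $T^2=\Theta(L)$. Either branch of the algorithm supplies a warm start for Theorem~\ref{th:refine}. The result has error
\[
O(\opt+2^{-J}\Psi(t))\le O(\opt)+\eps
\]
when $C'$ is large. The last line cannot increase the error: a hypothesis of mass above $3\hat p\ge2\gamma(y)$ is worse than the constant $0$. The components fail with total probability at most $0.06$. Their query counts add up to
\[
O\big(1/p+d\log(2T)+dJ\big)=O(\QM)
\qquad\text{and}\qquad
O\Big(\frac1p+\frac d{pT^4\log m}+dT+dJ\Big)=O(Q_m),
\]
respectively.

With a pool, every price is at most $\frac14\log m+O(\log(1/\eps))\le\frac12\log m$, and the number of queries is $O(d/\eps)\le m^{1/5}$, provided $C$ is large. So the algorithm is not stopped on a successful run. Lemma~\ref{l:sim} implements it at a further loss of at most $0.01$. The total failure probability is below $0.1$. \qed

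\paragraph{Higher Confidence}
Run $O(\log(1/\delta))$ independent copies in parallel, each with accuracy $\eps/3$ and its own pool, until three quarters of them halt. With probability at least $1-\delta$, four fifths of all copies halt within the query bound and have error at most $E=C\opt+\eps/3$. A majority of the returned halfspaces then have error at most $E$. Their pairwise disagreement probabilities can be computed without labels. Output the one with the smallest median disagreement. It is within $2E$ of an accurate halfspace, so its error is at most $3E$.

\end{document}
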